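# The exact rate of banded and tapered autocovariance matrix estimates under at most four moments

Claude

*Autonomous unpublished manuscript*

We study the operator norm error of the tapered sample autocovariance matrix of a stationary process with $2q$ moments, $1<q\le2$, and summable physical dependence measure. Write $\beta=1-1/q$. For banding parameter $l$ and sample size $n$, McMurry and Politis (2010) bounded the stochastic error by a multiple of $ln^{-\beta}$. Under the same assumptions on the process and the taper, we replace this by
$$\sqrt{l\log(el)/n}+n^{-\beta}+\frac{(l/n)^{\beta}}{\log(en/l)}$$
whenever $l\log(el)\le n$. A minimax lower bound shows that this order, logarithms included, cannot be improved by any estimator. Exact minimax rates follow for polynomially decaying autocovariances.

**Keywords:** Autocovariance matrix; stationary process; physical dependence; heavy tails; minimax rate.

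## 1. INTRODUCTION

Suppose that $X_1,\ldots,X_n$ are observed from a mean zero stationary process with autocovariances $\gamma_k$, and that we wish to estimate
$$\Sigma_n=[\gamma_{|i-j|}]_{i,j=1}^n$$
in the operator norm $\rho$. The matrix of sample autocovariances $\hat\gamma_k=n^{-1}\sum_{i=1}^{n-k}X_iX_{i+k}$ is inconsistent. Wu and Pourahmadi (2009) therefore banded it at lag $l$, and McMurry and Politis (2010, Theorem 1) allowed a gradual taper. Both assume $2q$ moments, $1<q\le2$, and summable physical dependence, and both obtain a stochastic error of order $ln^{-(q-1)/q}$.

Faster rates have since been proved under stronger assumptions. The closest result is Theorem 4 of Xiao and Wu (2012), which gives $O_P(\sqrt{l\log l/n})$. It requires more than four moments, polynomial decay of the dependence measure, and a polynomial restriction on $l$. The uniform bounds for spectral estimates in Wu and Zaffaroni (2015), Zhang and Wu (2021) and Wang, Shen and Zhou (2026) also use more than four moments. Cai, Ren and Zhou (2013) found minimax rates for Gaussian data. With few moments and summability alone, Liu and Wu (2010) proved consistency of spectral estimates at each frequency, which does not control the operator norm.

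This article determines the exact rate under the original assumptions. With four moments the rate $\sqrt{l\log l/n}$ holds, and no decay rate is needed. With fewer moments a further term appears, in which a logarithm improves the rate.

Section 2 states the upper bound, Section 3 treats positive definite and inverse estimates, Section 4 gives the lower bound, and Section 5 contains the proofs.

## 2. THE RATE OF THE TAPERED ESTIMATOR

**Definition 1.** *A taper is an even function $\kappa$ with $|\kappa|\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-c_\kappa,c_\kappa]$. For an integer $l\ge1$, put $\kappa_l(x)=\kappa(x/l)$ and*
$$\hat\Sigma_{\kappa,l}=[\kappa_l(i-j)\hat\gamma_{|i-j|}]_{i,j=1}^n .$$

No smoothness is required, so the banded estimator is included.

Let $X_t$ be a fixed measurable function of $(\epsilon_t,\epsilon_{t-1},\ldots)$, where the innovations $\epsilon_j$ are iid. For any function $F$ of the innovations, $F^{(j)}$ denotes its value when $\epsilon_j$ is replaced by an independent copy $\epsilon_j'$. Following Wu (2005), set
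$$\delta(k)=\|X_k-X_k^{(0)}\|_{2q},\qquad \Theta=\sum_{k\ge0}\delta(k).$$
In the notation of McMurry and Politis (2010), $\Theta\le2\|X_1\|_{2q}+\Delta_{2q}$, so $\Theta$ is finite under their hypotheses. Put $\beta=1-1/q$ and
$$\tau_n(l)=\sqrt{\frac{l\log(el)}n}+n^{-\beta}+\frac{(l/n)^\beta}{\log(en/l)}.$$

**THEOREM 1.** *Let $1<q\le2$. Suppose that $EX_1=0$, $\|X_1\|_{2q}<\infty$, $\Theta<\infty$, $c_\kappa l<n-1$ and $l\log(el)\le n$. Then*
$$\|\rho(\hat\Sigma_{\kappa,l}-\Sigma_n)\|_q\le C\,\Theta^2\tau_n(l)+4\sum_{k>l}|\gamma_k|,\tag{1}$$
*where $C$ depends only on $q$ and $c_\kappa$.*

**REMARK 1.** We always have $\tau_n(l)\le3ln^{-\beta}$. The earlier bound tends to zero only if $l=o(n^\beta)$, whereas $\tau_n(l)\to0$ as soon as $l\log l=o(n)$. For $q=2$ the first term of $\tau_n(l)$ dominates.

**REMARK 2.** Partial sums have $L^{2q}$ norm $O(\Theta\sqrt n)$. Centring at the sample mean therefore changes each $\hat\gamma_k$ by $O(\Theta^2/n)$ in $L^q$, and (1) remains valid.

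Substituting particular values of $l$ in (1) gives the following rates.

**COROLLARY 1.** *For a process as in Theorem 1, the bound (1) has the following orders.*

- [i] *Let $|\gamma_k|=O(k^{-d})$ with $d>1$. For $q=2$ and $l\asymp(n/\log n)^{1/(2d-1)}$, the order is $(\log n/n)^{(d-1)/(2d-1)}$. For $q<2$ and $l\asymp(n^\beta\log n)^{1/(d-1+\beta)}$, it is $(n^\beta\log n)^{-(d-1)/(d-1+\beta)}$.*
- [ii] *Let $\gamma_k$ decay geometrically and let $l=\lceil a\log n\rceil$ with $a$ large. The order is $\sqrt{\log n\,\log\log n/n}$ for $q=2$, and $n^{-\beta}$ for $q<2$.*

The corresponding rates of McMurry and Politis (2010) are $n^{-\beta(d-1)/d}$ and $n^{-\beta}\log n$. With three moments and $d=2$, for example, $n^{-1/6}$ improves to $n^{-1/4}(\log n)^{-3/4}$.

## 3. POSITIVE DEFINITE AND INVERSE ESTIMATES

As in McMurry and Politis (2010), let $\hat\Sigma^+_{\kappa,l}$ be obtained from $\hat\Sigma_{\kappa,l}$ by raising every eigenvalue below $\hat\gamma_0/n$ to that level.

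**COROLLARY 2.** *Under the conditions of Theorem 1, put $e_n=\tau_n(l)+\sum_{k>l}|\gamma_k|$. Then $\|\rho(\hat\Sigma^+_{\kappa,l}-\Sigma_n)\|_q=O(e_n)$. If $e_n\to0$ and the spectral density is bounded away from zero, the inverses of $\hat\Sigma_{\kappa,l}$ and $\hat\Sigma^+_{\kappa,l}$ are both within $O_P(e_n)$ of $\Sigma_n^{-1}$ in operator norm.*

## 4. OPTIMALITY

Let $\mathcal P(l)$ be the class of mean zero processes as in Section 2 with $\Theta\le1$ and $\gamma_k=0$ for $k>l$.

**THEOREM 2.** *Let $1<q\le2$ and $l\log(el)\le n$. There is $c_q>0$ such that every estimator $\tilde\Sigma$ satisfies*
$$\sup_{\mathcal P(l)}E\rho(\tilde\Sigma-\Sigma_n)\ge c_q\tau_n(l).$$
*This remains true if we also require $|\gamma_k|\le\tau_n(l)/l$ for $1\le k\le l$.*

Thus $\tau_n(l)$ is the minimax rate over $\mathcal P(l)$, and every taper attains it.

**COROLLARY 3.** *Over the processes with $\Theta\le1$ and $|\gamma_k|\le k^{-d}$ for $k\ge1$, the rates in Corollary 1[i] are the minimax rates.*

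## 5. TECHNICAL PROOFS

### 5.1. Notation and general inequalities

We may assume $\Theta\le1$. We may also assume that $X_t$ depends on finitely many innovations. Indeed, $E[X_t\mid\epsilon_t,\ldots,\epsilon_{t-k}]$ converges to $X_t$ in $L^{2q}$ and has no larger dependence measure.

Constants in $\lesssim$ depend only on $q$, $c_\kappa$ and fixed exponents. We write $|\cdot|_v$ for the $\ell^v$ norm and $v'$ for the conjugate exponent. Put
$$p=2q,\qquad u=2/\beta,\qquad r=16/\beta,\qquad 1/p_1=1/2-1/r,$$
so that $1/p+1/u=1/2$ and $2<p_1<p\le u<r$. Also put
$$L=\lfloor c_\kappa l\rfloor+1,\qquad N=\lceil n/L\rceil,\qquad\Lambda=\log(eL),\qquad H=\log(eN).$$
By assumption $N\gtrsim\Lambda$. We use the blocks $J_b=\{(b-1)L+1,\ldots,bL\}$ and $J_b^+=J_{b-1}\cup J_b\cup J_{b+1}$.

Let $\mathbb T$ consist of $8L$ equally spaced frequencies, and let $\mathcal Fc=(\sum_{|k|<L}\kappa_l(k)c_k\cos k\theta)_{\theta\in\mathbb T}$. The Hausdorff–Young inequality gives
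$$|\mathcal Fc|_v\le(8L)^{1/v}|c|_{v'},\qquad 2\le v\le\infty.\tag{2}$$
Let $A_\theta=[\kappa_l(i-t)\cos((i-t)\theta)]_{i,t=1}^n$. For two processes $V,W$, restricted to times $1,\ldots,n$, define the symmetric bilinear form
$$B(V,W)=(V^{\mathsf T}A_\theta W-EV^{\mathsf T}A_\theta W)_{\theta\in\mathbb T}.$$
Theorem 1 will follow from
$$\big\||B(X,X)|_\infty\big\|_q\lesssim L\sqrt{N\Lambda}+n^{1/q}+LN^{1/q}/H.\tag{3}$$

If the innovations are revealed one at a time, in any order, the martingale increment of $F$ at $\epsilon_j$ is a conditional expectation of $F-F^{(j)}$. We write $P_jF$ for this increment in the natural order. Martingale differences $D_j$ with values in $\ell^v$, $2\le v<\infty$, satisfy
$$\Big\|\big|\textstyle\sum_jD_j\big|_v\Big\|_s\le C_s\sqrt v\,\Big\|\big(\sum_j|D_j|_v^2\big)^{1/2}\Big\|_s,\qquad1<s<\infty\tag{4}$$
(Pisier, 1975; Pinelis, 1994). For real martingales, Burkholder's inequality also gives the reverse bound.

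Call a family $(\zeta_t)$ of functions of independent variables *read-$m$* if each variable enters at most $m$ of them. For nonnegative $\zeta_t$, Finner (1992) proved that $E\prod_t\zeta_t\le\prod_t\|\zeta_t\|_m$.

**LEMMA 1.** *A read-$m$ family with values in a Euclidean space satisfies*
$$\Big\|\sum_t(\zeta_t-E\zeta_t)\Big\|_s\le2m^{1-1/s}\Big(\sum_t\|\zeta_t\|_s^s\Big)^{1/s},\qquad1\le s\le2.$$
*For real $\zeta_t$ and $s\ge2$, the left side is at most $C_s(m\sum_t\|\zeta_t\|_s^2)^{1/2}$.*

**PROOF.** We have $|\sum_tP_j\zeta_t|^2\le m\sum_t|P_j\zeta_t|^2$. This gives the case $s=2$ by orthogonality, and the case $s>2$ by Burkholder's inequalities. The case $s=1$ is trivial. For $1<s<2$, apply Riesz–Thorin interpolation, with each $\zeta_t$ ranging over functions of its own variables. □

For a finite random array $a=(a_j)$ of vectors in $\mathbb R^{\mathbb T}$, define
$$\Gamma(a)=\max_\theta\Big(\sum_ja_j(\theta)^2\Big)^{1/2},\qquad\Omega(a)=\max_j|a_j|_\infty.$$
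Let $\mathcal N(a)$ count the frequencies at which some $a_j$ is nonzero. Let $\chi_j$ be independent standardized Bernoulli$(\alpha)$ variables, independent of $a$, and define the seminorm
$$\mathcal I(a)=\int_0^{1/2}\Big\|\big|\textstyle\sum_j\chi_ja_j\big|_\infty\Big\|_q\,\dfrac{d\alpha}{\sqrt{\alpha(1-\alpha)}}.$$

**LEMMA 2.** *If $F\in L^q$ is an $\mathbb R^{\mathbb T}$-valued function of finitely many innovations, then $\||F-EF|_\infty\|_q\le\mathcal I((F-F^{(j)})_j)$. Moreover, for every array $a$ and every fixed $2\le v<\infty$,*
$$\mathcal I(a)\lesssim\Big\|\big(\textstyle\sum_j|a_j|_v^2\big)^{1/2}\Big\|_q,\tag{5}$$
$$\mathcal I(a)\lesssim\big\|\Gamma(a)\sqrt{\log(2+\mathcal N(a))}\big\|_q+\Lambda^2\|\Omega(a)\|_q.\tag{6}$$

**PROOF.** Let $f$ be a vector-valued function of independent uniform signs $x_j$, and let $D_jf$ be half the change in $f$ when $x_j$ is flipped. Theorem 1.4 of Ivanisvili, van Handel and Volberg (2020), after the substitution $\alpha=(1-e^{-t})/2$, states that $\||f-Ef|_\infty\|_q\le\mathcal I((D_jf)_j)$.

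Condition on $(\epsilon,\epsilon')$, let $x_j$ select $\epsilon_j$ or $\epsilon_j'$, and let $f(x)$ be the resulting value of $F$. Unconditionally, $f(x)$ and $f(-x)$ are independent copies of $F$. Hence $\||F-EF|_\infty\|_q\le2\||f-E_xf|_\infty\|_q$. Since $(2D_jf)_j$ has the law of $(F-F^{(j)})_j$, Minkowski's integral inequality gives the first claim.

For (5), apply (4) with $s=2$ conditionally on $a$. For (6), note that $|\chi_j|\le\alpha^{-1/2}$. By Bernstein's inequality and a union bound, the conditional $L^2$ norm of $|\sum\chi_ja_j|_\infty$ is
$$\lesssim\Gamma\sqrt{\log(2+\mathcal N)}+\Lambda\alpha^{-1/2}\Omega.$$
Use this for $\alpha\ge1/(2L)$, and the trivial bound $\sqrt{8L}\,\Gamma$ for smaller $\alpha$. □

### 5.2. The effect of resampling one innovation

We use a dyadic approximation by conditional expectations, as is common in work on physical dependence, but we order the lags by influence. Choose an ordering with $\delta(k_1)\ge\delta(k_2)\ge\cdots$ and put
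$$X_t^{[m]}=E[X_t\mid\epsilon_{t-k_1},\ldots,\epsilon_{t-k_m}],\qquad U^m=X^{[m]}-X^{[\lfloor m/2\rfloor]},\quad m=1,2,4,\ldots$$
Then $X$ is the finite sum of the *pieces* $U^m$. By (4),
$$\sum_m\sqrt m\,\|U_0^m\|_p\lesssim\sum_m m\,\delta(k_{\lfloor m/2\rfloor+1})\lesssim1.\tag{7}$$

The family $(U_t^m)_t$ is read-$m$, and we call $L/\min(m,L)$ its *ratio*. A *segment* is a sum of consecutive pieces, and its ratio is that of its piece with the largest $m$. A segment has dependence measure at most $2\delta$. If all pieces of a segment $W$ have ratio at most $R$, then (7) gives
$$\|W_0\|_p\lesssim\sqrt{R/L}.\tag{8}$$

For segments $V,W$ and $F=B(V,W)$,
$$F_\theta-F_\theta^{(j)}=(V-V^{(j)})^{\mathsf T}A_\theta W+(W-W^{(j)})^{\mathsf T}A_\theta V-(V-V^{(j)})^{\mathsf T}A_\theta(W-W^{(j)}).\tag{9}$$

Expand the last term over pairs of lags $(k,k')$. Each pair contributes a fixed vector of supremum norm at most one, multiplied by scalars indexed by $j$. At most $n$ of these scalars are nonzero, and each has $L^q$ norm at most $4\delta(k)\delta(k')$. So for this term $\mathcal I$, $\|\Gamma\|_q$ and $\|\Omega\|_q$ are all $\lesssim n^{1/q}$.

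By (7), the first term of (9) is a linear combination, with coefficients of total size $\lesssim1$, of *elementary arrays* $a_j=d_{j+k}Z_{j+k}$. Here $k$ is a fixed lag,
$$d_t=\frac{V_t-V_t^{(t-k)}}{2\delta(k)},\qquad Z_t(\theta)=(A_\theta U)_t,$$
and $U$ is a piece of $W$ rescaled so that $\sqrt m\|U_0\|_p=1$. We set $Z_t=0$ outside $1\le t\le n$. The second term has the same form with $V$ and $W$ interchanged.

**LEMMA 3.** *Let $R_0$ and $R$ be the ratios of $V$ and $U$, and put $R_*=\Lambda^{r/\beta}$. An elementary array can be written as $a=a^\flat+a^\sharp$, where*

- [i] $\mathcal I(a^\sharp)+\|\Gamma(a^\sharp)\|_q\lesssim L\sqrt N+LN^{1/q}(R_0R)^{-1/r}$;
- [ii] $\|\Gamma(a^\flat)\|_{p_1}\lesssim L\sqrt N\Lambda^{1/p}$ *and* $\|\Omega(a)\|_q\lesssim L^{1-6/r}N^{1/q}$;
- [iii] $\mathcal I(a^\flat)\lesssim L\sqrt{N\Lambda}$, *provided that $R\le R_*$, or $R_0>R_*$, or $N\ge\Lambda^{1/\beta}$.*

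**PROOF.** We begin with three estimates. Put $\sigma_b=|L^{-1}\sum_{t\in J_b}(|d_t|^{p_1}-E|d_t|^{p_1})|^{1/p_1}$. The family $(d_t)_{t\in J_b}$ is read-$(L/R_0)$ in the pairs $(\epsilon_j,\epsilon_j')$, and $\|d_t\|_p\le1$. Lemma 1 with $s=p/p_1$ gives $\|\sigma_b\|_p\lesssim R_0^{-7/r}$, and hence $\||\sigma|_p\|_p\lesssim N^{1/p}R_0^{-1/r}$.

Given numbers $y_t$, put $g_b=L^{-1/2}(L^{-1}\sum_{t\in J_b}|y_t|^r)^{1/r}$ for $1\le b\le N$. Hölder's inequality, first within and then across blocks, yields
$$\Big(\sum_td_t^2y_t^2\Big)^{1/2}\le L\Big(\sum_b(1+\sigma_b)^2g_b^2\Big)^{1/2}\le L\big(|g|_2+|\sigma|_p|g|_u\big).\tag{10}$$
Also, if $g^*\ge\max_bg_b$, then $\max_t|d_ty_t|\le|d|_pL^{1/2+1/r}g^*$, and
$$\big\||d|_pL^{1/2+1/r}g^*\big\|_q\le L^{1-7/r}N^{1/p}\|g^*\|_p.\tag{11}$$

For each $j$, the vector $(P_jU_i)_{i\in J_b^+}$ has at most $3L/R$ nonzero entries. By (2) and Hölder's inequality,
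$$|P_jZ_t|_v^2\lesssim R^{2/v}m\sum_{i\in J_b^+}(P_jU_i)^2,\qquad t\in J_b.$$
Applying (4) in $\ell^v(J_b\times\mathbb T)$ gives, for fixed $v,s\ge2$,
$$\Big\|\Big(L^{-1}\sum_{t\in J_b}|Z_t|_v^v\Big)^{1/v}\Big\|_s\lesssim R^{1/v}\Big\|\sum_{i\in J_b^+}S_i\Big\|_{s/2}^{1/2},\qquad S_i=m\sum_j(P_jU_i)^2.\tag{12}$$
The family $(S_i)_{i\in J_b^+}$ is read-$(3L/R)$.

Let $U_t^\flat$ be the centred version of $U_t1\{\sqrt m|U_t|\le R^{1/8}\}$, and let $U^\sharp=U-U^\flat$. These define $a^\flat$ and $a^\sharp$, and (12) applies to each. In the three cases below, $Z$ and $S$ refer to the part under discussion.

*The part $U^\sharp$.* Here $\|S_i\|_q\lesssim1$ and $ES_i\le R^{-(p-2)/8}\le R^{-4/r}$. By Lemma 1,
$$\Big\|\sum_{i\in J_b^+}S_i\Big\|_q\lesssim LR^{-4/r}+LR^{-\beta}\lesssim LR^{-4/r}.$$
With $y_t=|Z_t|_r$, (12) gives $\|g_b\|_p\lesssim R^{-1/r}$. Therefore $\||g|_2\|_p\lesssim\sqrt N$ and $\||g|_u\|_p\le\||g|_p\|_p\lesssim N^{1/p}R^{-1/r}$. Now (10) and (5) prove [i], and (11) bounds $\Omega(a^\sharp)$ as required.

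*The part $U^\flat$ when $R\le R_*$.* Here $ES_i\le1$ and $\|S_i\|_s\lesssim R^{1/4}$ for every fixed $s$. Lemma 1 gives $\|\sum_{J_b^+}S_i\|_s\lesssim L$. Take $v=4r/\beta$ and $y_t=|Z_t|_v$. By (12), $\|g_b\|_s\lesssim\Lambda^{1/4}$ for every fixed $s$. So (10) has $L^{p_1}$ norm $\lesssim L\sqrt N\Lambda^{1/4}$. Together with (5) and (11), this proves [ii] and [iii] in this case.

*The part $U^\flat$ when $R>R_*$.* Now $m=L/R$. Fix $\theta$, a set $\mathcal B$ of $k$ blocks, and points $t_b\in J_b$ for $b\in\mathcal B$. Write
$$L^{-1/2}\sum_{b\in\mathcal B}\lambda_bZ_{t_b}(\theta)=\sum_ic_iU_i^\flat.$$
Then $|c|_2^2\le9|\lambda|_2^2$. If $|\lambda|_\infty\le\sqrt\Lambda/6$, then also $m|c_iU_i^\flat|\le6|\lambda|_\infty R^{-3/8}\le1$. Finner's inequality therefore gives
$$E\exp\Big(\sum_ic_iU_i^\flat\Big)\le\prod_i\big(Ee^{mc_iU_i^\flat}\big)^{1/m}\le e^{9|\lambda|_2^2}.$$

Multiply by $e^{-10|\lambda|_2^2}$ and integrate over these $\lambda$. With $\psi(z)=\min(z^2,\sqrt\Lambda|z|)/80$, we have
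$$\int_{|\lambda|\le\sqrt\Lambda/6}e^{\lambda|z|-10\lambda^2}d\lambda\gtrsim e^{\psi(z)},$$
as one sees by restricting to an interval of length $1/10$ starting at $\min(|z|,\sqrt\Lambda)/40$. Averaging also over the points $t_b$, we obtain
$$E\exp\sum_{b\in\mathcal B}h_b(\theta)\le C^k,\qquad h_b(\theta)=\log\Big(L^{-1}\sum_{t\in J_b}e^{\psi(Z_t(\theta)/\sqrt L)}\Big)\ge0.$$
By a union bound, with probability at least $1-e^{-x}$, all $\theta$ and $\mathcal B$ satisfy
$$\sum_{b\in\mathcal B}h_b(\theta)\lesssim k\log(eN/k)+\Lambda+x.$$
On this event $\sum_bh_b\lesssim N+\Lambda+x$, and the $k$th largest $h_b$ is $\lesssim\log(eN/k)+(\Lambda+x)/k$.

Take $y_t=Z_t(\theta)$. The definition of $h_b$ implies $g_b\lesssim1+\sqrt{h_b}+h_b/\sqrt\Lambda$. Summing over the ordered blocks and integrating the tail in $x$ gives, for every fixed $s$,
$$\big\|\max_\theta|g|_2\big\|_s\lesssim\sqrt{N+\Lambda}\lesssim\sqrt N,\qquad\big\|\max_\theta|g|_u\big\|_s\lesssim N^{1/u}+\sqrt\Lambda.$$
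By (10) and (11),
$$\|\Gamma(a^\flat)\|_{p_1}\lesssim L\sqrt N\big(1+N^{-1/u}R_0^{-1/r}\sqrt\Lambda\big),\qquad\|\Omega(a^\flat)\|_q\lesssim L^{1-7/r}\sqrt{N\Lambda}.$$
The bracket is $\lesssim\Lambda^{1/p}$ because $N\gtrsim\Lambda$, which proves [ii]. It is bounded if $R_0>R_*$ or $N\ge\Lambda^{1/\beta}$, and then (6) proves [iii]. □

Suppose that every elementary array arising from $B(V,W)$ meets one of the conditions in [iii] and has $R_0R\ge Q$. Lemmas 2 and 3 then give
$$\big\||B(V,W)|_\infty\big\|_q\lesssim L\sqrt{N\Lambda}+n^{1/q}+LN^{1/q}Q^{-1/r}.\tag{13}$$
For very wide bands there is one cross term that this does not cover.

**LEMMA 4.** *Suppose $N<\Lambda^{1/\beta}$. Let $V$ be the sum of the pieces with ratio above $R_*$, and let $W=X-V$. Then $\||B(V,W)|_\infty\|_q\lesssim L\sqrt{N\Lambda}$.*

**PROOF.** Let $F=B(V,W)$ and $a_j=F-F^{(j)}$. Every elementary array has $R_0R>R_*>N^r$. By (9) and Lemma 3, $\Gamma(a)\le\Gamma_1+\Gamma_2$, with
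$$\|\Gamma_1\|_{p_1}\lesssim L\sqrt N\Lambda^{1/p},\qquad\|\Gamma_2\|_q\lesssim L\sqrt N,\qquad\|\Omega(a)\|_q\lesssim L^{1-1/r}.$$

We next show that few coordinates of $F$ are large. Let $V^*=\sup_\omega|\sum_{t=1}^nV_te^{it\omega}|$. Reducing the supremum to $8n$ frequencies and using (4) with $v\asymp\log(en)$ gives $\|V^*\|_p\lesssim\sqrt{n\log(en)}$. By Parseval's identity and (8),
$$\big\||F|_2\big\|_q\lesssim\sqrt L\,\|V^*\|_p\,\big\||W|_2\big\|_p\lesssim L\Lambda^C.$$

Put $F_\theta^\circ=\operatorname{sgn}(F_\theta)(|F_\theta|-2L)_+$ and $a_j^\circ=F^\circ-F^{\circ(j)}$. Since $EF=0$, we have $|F|_\infty\le4L+|F^\circ-EF^\circ|_\infty$. Coordinatewise, $|a_j^\circ|\le|a_j|$. On the event $\Omega(a)\le L$, every $a_j^\circ$ vanishes wherever $|F_\theta|\le L$, so $\mathcal N(a^\circ)\le|F|_2^2/L^2$. Consequently
$$\big\|\sqrt{\log(2+\mathcal N(a^\circ))}\big\|_r\lesssim\sqrt{\log(e\Lambda)}+\sqrt\Lambda\,P(\Omega(a)>L)^{1/r}\lesssim\sqrt{\log(e\Lambda)}.$$
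In (6), use Hölder's inequality for $\Gamma_1$ and $\mathcal N\le8L$ for $\Gamma_2$. This gives
$$\mathcal I(a^\circ)\lesssim L\sqrt N\big(\Lambda^{1/p}\sqrt{\log(e\Lambda)}+\sqrt\Lambda\big)\lesssim L\sqrt{N\Lambda},$$
and Lemma 2 completes the proof. □

### 5.3. The logarithmic gain

The factor $1/H$ in (3) comes from an entropy inequality for rare events. Logarithmic gains of this kind go back to Talagrand (1994); see Cordero-Erausquin and Eskenazis (2020) for vector-valued versions. We need a form valid for arbitrary innovations.

**LEMMA 5.** *Let $f\ge0$ be an integrable function of finitely many independent variables, and let $s\ge4$. Then*
$$E[f1\{f\ge e^sEf\}]\le\frac4s\sum_jE\big[(f-f^{(j)})_+\min\{2s,\log(f/f^{(j)})\}\big].$$

**PROOF.** Assume $Ef>0$. For $i\ge1$, let $f_i$ be $f$ clipped to $[y_{i-1},y_{i+1}]$, where $y_i=e^{is}Ef$. Then $Ef_i\le2y_{i-1}$. The entropy
$$\operatorname{Ent}f_i=E[f_i\log(f_i/Ef_i)-f_i+Ef_i]$$
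has a nonnegative integrand, so it is at least $(s/2)E[f1\{y_i\le f<y_{i+1}\}]$. Subadditivity of entropy (Boucheron, Lugosi and Massart, 2013, Chapter 4) and Jensen's inequality give
$$\operatorname{Ent}f_i\le\sum_jE\big[(f_i-f_i^{(j)})_+\log(f_i/f_i^{(j)})\big].$$
Where $f>f^{(j)}$, the logarithm is at most $\min\{2s,\log(f/f^{(j)})\}$. Also $\sum_i(f_i-f_i^{(j)})_+\le2(f-f^{(j)})_+$. Sum over $i$. □

**LEMMA 6.** *Let $q<2$, let $N$ exceed a sufficiently large constant, and let $Y$ be a segment whose pieces all have ratio at most $H^r$. Then*
$$\big\||B(Y,Y)|_\infty\big\|_q\lesssim n^{1/q}+LN^{1/q}/H.$$

**PROOF.** Let $\mathbf y_b=(Y_t)_{t\in J_b^+}$. By (8), $\||\mathbf y_b|_2\|_p^2\lesssim H^r$. Put $\mathbf c_b=(\sum_{t\in J_b}Y_tY_{t+k})_{|k|<L}$, omitting terms with an index outside $[1,n]$. Then
$$B(Y,Y)=\mathcal F\sum_{b=1}^N(\mathbf c_b-E\mathbf c_b),$$
and $|\mathcal Fc|_\infty\lesssim\sqrt L|c|_2$ for every $c$.

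*Step 1: reduction to few blocks of innovations.* Put $\omega_i=\sum_{|k-iL|<2L}\delta(k)$, so that $\sum_i\omega_i\le4$. For $j\in J_{b-i}$ we have $\||\mathbf y_b-\mathbf y_b^{(j)}|_1\|_p\le2\omega_i$. Let $I_K$ be nested sets indexing the $K$ largest $\omega_i$. Let $E_b^K$ denote conditional expectation given the innovations in the blocks $J_{b-i}$, $i\in I_K$.

Young's inequality gives
$$|\mathbf c_b-\mathbf c_b^{(j)}|_2\le|\mathbf y_b-\mathbf y_b^{(j)}|_1\big(|\mathbf y_b|_2+|\mathbf y_b^{(j)}|_2\big).$$
Reveal the remaining innovations one at a time, and call the resulting filtration $(\mathcal G_j)$. By the conditional Cauchy–Schwarz inequality, the increment of $\mathbf c_b$ at $j$ has Euclidean norm at most
$$2E\big[|\mathbf y_b-\mathbf y_b^{(j)}|_1^2\mid\mathcal G_j\big]^{1/2}\max_{j'}E\big[|\mathbf y_b|_2^2\mid\mathcal G_{j'}\big]^{1/2}.$$
Inequality (4) and the inequalities of Hölder, Minkowski and Doob now give
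$$\big\||\mathbf c_b-E_b^K\mathbf c_b|_2\big\|_q\lesssim H^{r/2}\Big(L\sum_{i\notin I_K}\omega_i^2\Big)^{1/2}\lesssim H^{r/2}\sqrt{L/K}.$$

The family $(E_b^{2K}\mathbf c_b-E_b^K\mathbf c_b)_b$ is centred and read-$2K$. Apply Lemma 1 and sum over $K,2K,4K,\ldots$, using $\beta<1/2$. It follows that replacing every $\mathbf c_b$ by $E_b^K\mathbf c_b$ causes an error $\lesssim LN^{1/q}H^{r/2}K^{\beta-1/2}$. Fix $K\lesssim H^C$ for which this is at most $LN^{1/q}/H$, and write $I=I_K$ and $E_b=E_b^K$.

*Step 2: reduction to large blocks.* For vectors indexed by $|k|<3L$, define
$$\nu_k=\frac1L+\sum_i\delta(i)\delta(i+k),\qquad|c|_\nu=\Big(\sum_k|c_k|^q\nu_k^{1-q}\Big)^{1/q},$$
$$|c|_*=\inf_{c=c'+c''}\big(L^{1/r}|c'|_{r'}+|c''|_\nu\big).$$
The norm $|\cdot|_*$ is monotone in the absolute values of the coordinates. Since $\sum_k\nu_k\le7$, Hölder's inequality gives $|c|_1\lesssim|c|_*$.

Write $(\mathbf y\star\mathbf z)_k=\sum_t|y_tz_{t+k}|$ and $x_b=|\mathbf y_b\star\mathbf y_b|_*$. The sequence $(x_b)$ is stationary, and
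$$|\mathbf c_b|_*\le x_b,\qquad|\mathbf y_b|_1^2\lesssim x_b\lesssim L|\mathbf y_b|_2^2,\qquad\|x_b\|_q\lesssim LH^r.\tag{14}$$

Set $\eta=1/q-1/2$ and $z=LN^\eta$. Split $E_b\mathbf c_b$ according to whether $E_bx_b\le z$, and centre both parts. Since $|c|_2^2\le|c|_1|c|_\infty$ and $|\mathbf c_b|_\infty\le|\mathbf y_b|_2^2$, the part with $E_bx_b\le z$ has second moment $\lesssim zH^r$. By Lemma 1, its total contribution is
$$\lesssim(LKNzH^r)^{1/2}\lesssim LN^{1/q}/H.$$

For the other part, put $x_b'=E_b[x_b1\{x_b>z/2\}]$ and $\bar x_b=x_b'+Ex_b'$. When $E_bx_b>z$, we have $E_bx_b\le2x_b'$. Decompose $E_b\mathbf c_b=c'+c''$ measurably, within a factor two of the infimum defining $|\cdot|_*$. Regard $\mathcal Fc'$ as an element of $\ell^r(\mathbb T)$, using (2), and give $c''$ the norm $|\cdot|_\nu$. Both norms control the supremum over $\mathbb T$.

It thus suffices to bound $\|\sum_b\zeta_b\|$ in $L^q$ in these two spaces. Here $\zeta_b$ is centred, depends only on the blocks $J_{b-i}$ with $i\in I$, and satisfies $\|\zeta_b\|\lesssim\bar x_b$.

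In both spaces the gradient of $\varphi=\|\cdot\|^q$ is Hölder continuous of order $q-1$, with a dimension-free constant. For weighted $\ell^q$ this holds coordinatewise. For $\ell^r$ it follows from the Lipschitz continuity of $\nabla|\cdot|_r^2$.

We use the usual local dependence argument. Let $D=(I-I)\cap(-N,N)$, let $\zeta=\sum_b\zeta_b$, and let $\zeta_{[b]}$ be the sum of the terms with index in $b+D$. Then $\zeta-\zeta_{[b]}$ is independent of $\zeta_b$, so
$$qE\|\zeta\|^q=\sum_bE\langle\nabla\varphi(\zeta)-\nabla\varphi(\zeta-\zeta_{[b]}),\zeta_b\rangle\lesssim N\,E\Big[\bar x_0\Big(\sum_{b\in D}\bar x_b\Big)^{q-1}\Big].\tag{15}$$

*Step 3: transfer to a short cycle.* We reproduce the expectation in (15) on a small cyclic group. The device is that of Freiman isomorphisms in additive combinatorics (Tao and Vu, 2006, Chapter 5).

Shorten to $2N$ every longer gap between consecutive elements of $I$, and let $i^*$ be the new position of $i$. For $b,b'\in D$ and $i,j\in I$, we have $b-i=b'-j$ if and only if $b-i^*=b'-j^*$. There are at most $K^6$ nonzero numbers $b-i^*-b'+j^*$, each of size at most $4KN$. Together they have at most $K^6\log_2(4KN)$ prime factors. Hence some prime $M\lesssim H^C$ divides none of them.

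Take independent shared blocks of innovations, indexed by $\mathbb Z_M$. For each $b\in\mathbb Z_M$, construct a copy $\tilde{\mathbf y}_b$ of $\mathbf y_0$ as follows. Use the shared block $b-i^*$ in place of $J_{-i}$ for $i\in I$, and use fresh independent variables for all other innovations. Put
$$\tilde x_b=|\tilde{\mathbf y}_b\star\tilde{\mathbf y}_b|_*,\qquad T=\sum_{b\in\mathbb Z_M}\tilde x_b,\qquad f=\min(T,T^2/z)^q.$$

By the choice of $M$, the conditional expectations of $\tilde x_b1\{\tilde x_b>z/2\}$ given the shared blocks have, for $b\in D$, the joint law of $(x_b')_{b\in D}$. Extend the sum in (15) to all of $\mathbb Z_M$. Cyclic symmetry and Jensen's inequality give
$$E\|\zeta\|^q\lesssim\frac NM\,E\Big(\sum_b\tilde x_b1\{\tilde x_b>z/2\}\Big)^q\lesssim\frac NM\,Ef.\tag{16}$$

*Step 4: two bounds for the changes in $T$.* The index $j$ now runs over the variables of the cyclic model. Put $\mathbf d_{j,b}=\tilde{\mathbf y}_b-\tilde{\mathbf y}_b^{(j)}$.

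For a fixed lag $k$, a given variable plays the role of $\epsilon_{t-k}$ in $\tilde y_{b,t}$ for at most three pairs $(b,t)$. Indeed, its position within its block determines $t$ modulo $L$, and $t$ then determines $b$. Let $\mathbf d^k$ be the array, indexed by $(b,t)$, of changes in $\tilde y_{b,t}$ caused by resampling the variable in this role. Then $\||\mathbf d^k|_p\|_p\lesssim\delta(k)(ML)^{1/p}$.

Choose a nonnegative norming functional $\mathbf g_b$ for $\tilde{\mathbf y}_b\star\tilde{\mathbf y}_b$ in the norm $|\cdot|_*$. It satisfies $|\mathbf g_b|_r\le L^{1/r}$, and
$$\tilde x_b-\tilde x_b^{(j)}\le\langle\mathbf g_b,\ \mathbf d_{j,b}\star\tilde{\mathbf y}_b+\tilde{\mathbf y}_b\star\mathbf d_{j,b}\rangle=\sum_tw_{b,t}|d_{j,b,t}|.$$
The weights $w_{b,t}$ do not depend on $j$. Young's inequality gives $|w_b|_r\le2L^{1/r}|\tilde{\mathbf y}_b|_1$, so $|w|_u\lesssim L^{1/u}\sqrt T$ by (14). Grouping the terms by lag and using $1/u+1/p=1/2$, we obtain
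$$\sum_j(T-T^{(j)})_+^2\lesssim TG^2,\qquad G=L^{1/u}\sum_k|\mathbf d^k|_p,\qquad\|G^2\|_q\lesssim LM^{1/q}.\tag{17}$$

For the second bound, let $Q_j=\sum_b|\mathbf d_{j,b}\star\mathbf d_{j,b}|_\nu$. Expanding around $\tilde{\mathbf y}_b^{(j)}$ gives
$$\tilde x_b\le\tilde x_b^{(j)}+|\mathbf d_{j,b}\star\mathbf d_{j,b}|_\nu+2L^{1/r}|\mathbf d_{j,b}|_1|\tilde{\mathbf y}_b^{(j)}|_1.$$
By the Cauchy–Schwarz inequality,
$$T-T^{(j)}\lesssim Q_j+L^{1/r}\sqrt{Q_jT^{(j)}}.\tag{18}$$

To estimate $Q_j$, suppose that variable $j$ plays the role of $\epsilon_i$ in $\tilde{\mathbf y}_b$, and put $\pi_{j,b}=\sum_{t\in J_0^+}\delta(t-i)$. If it does not occur in $\tilde{\mathbf y}_b$, put $\pi_{j,b}=0$. The $k$th entry of $\mathbf d_{j,b}\star\mathbf d_{j,b}$ has $L^q$ norm at most
$$4\sum_{t,\,t+k\in J_0^+}\delta(t-i)\delta(t+k-i).$$
These bounds are at most $4\nu_k$, and their sum over $k$ is $4\pi_{j,b}^2$. Hence $E|\mathbf d_{j,b}\star\mathbf d_{j,b}|_\nu^q\lesssim\pi_{j,b}^2\le\pi_{j,b}^q$. Since $\sum_b\pi_{j,b}\le3$ and $\sum_{j,b}\pi_{j,b}\le3ML$,
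$$\sum_jEQ_j^q\lesssim ML.\tag{19}$$

*Step 5: the entropy bound.* Take $s=\eta\log N\asymp H$. By (14), $Ef\le ET^q\le L^qH^C$. On the event $f<e^sEf$, therefore,
$$f/z^q\le N^{-\eta(q-1)}H^C<1.$$
On this event $f=T^q(f/z^q)^{1/2}$, so the event contributes at most $(L/H)^q$ to $Ef$ when $N$ is large.

Apply Lemma 5 to the complementary event. When $T^{(j)}<T$, we have $\log(f/f^{(j)})\le2q\log(T/T^{(j)})$.

If $T/2\le T^{(j)}<T$, the $j$th integrand in Lemma 5 is $\lesssim f(T-T^{(j)})^2/T^2$. By (17), these integrands sum to $\lesssim fG^2/T\le f^\beta G^2$.

If $\xi=T^{(j)}/T<1/2$, then (18) gives $T\lesssim Q_j(1+L^{2/r}\xi)$. Since $\xi^q\log(1/\xi)$ is bounded and $2q/r\le\beta$, the integrand is $\lesssim Q_j^q(s+L^\beta)$.

By Hölder's inequality, (17) and (19),
$$Ef\lesssim(L/H)^q+(Ef)^\beta LM^{1/q}/H+ML(1+L^\beta/H).$$
Now $L^\beta/H\le1+L^{q-1}/H^q$, so $Ef\lesssim M\{(L/H)^q+L\}$. Inserting this in (16) proves the lemma. □

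### 5.4. Proofs of the main results

**PROOF OF THEOREM 1.** We first prove (3). If $N<\Lambda^{1/\beta}$, let $V$ be as in Lemma 4; otherwise let $V=0$. Put $W=X-V$. Inequality (13) with $Q=R_*$ bounds $B(V,V)$, and Lemma 4 bounds $B(V,W)$.

In either case, (13) applies to any two subsegments of $W$. If $q=2$ or $N$ is bounded, it gives the required bound for $B(W,W)$ with $Q=1$. Otherwise write $W=V'+Y$, where $V'$ collects the pieces with ratio above $H^r$. Use (13) with $Q=H^r$ for $B(V',V')$ and $B(V',Y)$, and Lemma 6 for $B(Y,Y)$. This proves (3).

The passage to the operator norm is that of Xiao and Wu (2012). The norm of a symmetric Toeplitz matrix is at most the supremum of the modulus of its symbol. By Bernstein's inequality for trigonometric polynomials, that supremum is at most twice the maximum over $\mathbb T$. Thus
$$\|\rho(\hat\Sigma_{\kappa,l}-E\hat\Sigma_{\kappa,l})\|_q\le\frac2n\big\||B(X,X)|_\infty\big\|_q\lesssim\tau_n(l).$$

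Finally, orthogonality of the $P_j$ gives $|\gamma_k|\le\sum_i\delta(i)\delta(i+k)$, so $\sum_{k\in\mathbb Z}|\gamma_k|\le1$. Since $E\hat\gamma_k=(1-k/n)\gamma_k$, the row sums of the bias matrix give
$$\rho(E\hat\Sigma_{\kappa,l}-\Sigma_n)\le L/n+4\sum_{k>l}|\gamma_k|,$$
and $L/n\lesssim\tau_n(l)$. □

**PROOF OF COROLLARY 2.** We follow McMurry and Politis (2010). The smallest eigenvalue of $\hat\Sigma_{\kappa,l}$ is at least $-\rho(\hat\Sigma_{\kappa,l}-\Sigma_n)$. Hence
$$\rho(\hat\Sigma_{\kappa,l}^+-\Sigma_n)\le2\rho(\hat\Sigma_{\kappa,l}-\Sigma_n)+\hat\gamma_0/n.$$
For the inverses, use $A^{-1}-\Sigma_n^{-1}=A^{-1}(\Sigma_n-A)\Sigma_n^{-1}$ and the fact that the eigenvalues of $\Sigma_n$ are bounded away from zero. □

**PROOF OF THEOREM 2.** We give one construction for each term of $\tau_n(l)$. Two of them use the following observation. If a process produces the zero sample with probability at least $1/2$, then any estimator has risk at least $\rho(\Sigma_n)/4$ either at that process or at the zero process.

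*The term $n^{-\beta}$.* Let the $X_t$ be iid, equal to each of $\pm n^{1/p}/2$ with probability $1/(4n)$ and to zero otherwise. Then $\Theta\le1$, $\rho(\Sigma_n)=n^{-\beta}/8$, and the observation applies. This also settles bounded $l$, so assume from now on that $l$ is large. Then $n/l$ is large as well.

*The term $\sqrt{l\log(el)/n}$.* This is a standard Gaussian construction; compare Cai, Ren and Zhou (2013). Let $a=c\sqrt{l\log l/n}$ with $c$ small, and let $\theta_j=2\pi j/l$ for $1\le j<l/2$. With standard normal innovations, the $j$th process is defined by
$$4X_t=\epsilon_t+\frac al\sum_{k=1}^l\cos(k\theta_j)\epsilon_{t-k}.$$
It lies in $\mathcal P(l)$. The entries of $16\Sigma_n-I_n$ are at most $2a/l$ in absolute value, and the eigenvalues of $16\Sigma_n$ lie in $[1/4,9/4]$. The Kullback–Leibler divergence from the process with $a=0$ is therefore $\lesssim na^2/l=c^2\log l$.

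The transfer function of the right side equals $1+a/2$ at $\theta_j$ and equals $1$ at the other $\theta_{j'}$. Testing against the vector $n^{-1/2}(e^{it\theta_j})_t$ shows that any two of the matrices $16\Sigma_n$ are at distance at least $a-8al/n\ge a/2$. Fano's inequality gives a risk $\gtrsim a$.

*The term $(l/n)^\beta/\log(en/l)$.* Let $h=\lfloor l/3\rfloor$ and $s=\log(4n/h)$, so that $s\ge7$. If $s>h/6$, the term is $\lesssim n^{-\beta}$. We therefore assume $s\le h/6$. With standard normal innovations, put
$$G_i=h^{-1/2}\sum_{k=0}^{h-1}\epsilon_{i-k},\qquad W_t=\max_{t-2h<i\le t}G_i,\qquad\phi(x)=P(W_0>x).$$
Choose $v$ with $\phi(v)=e^{-s}$.

Adding $y/\sqrt h$ to each of the fewer than $3h$ innovations in $W_0$ adds $y$ to $W_0$. Hölder's inequality for the Gaussian likelihood ratio thus gives
$$\phi(x-y)\le\phi(x)^{1-1/s}e^{3sy^2/2}.$$
Taking first $x=v$, and then $x=v+y$ with $y=s^{-1/2}$, we find
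$$\phi(v-y)\le e^{1-s+3sy^2/2},\qquad\phi(v+s^{-1/2})\ge e^{-s-5}.\tag{20}$$

Let $T_t=\min\{(W_t-v)_+,s^{-1/2}\}$, let $(\tilde T_t)$ be an independent copy of this process, and define
$$X_t=A(T_t-\tilde T_t),\qquad A=ch^{-1/2}e^{s/p}.$$
The innovations of $X$ are pairs of normal variables, which can be coded as single real variables. The process has mean zero, $\gamma_k=0$ for $k>l$, and $|\gamma_k|\le\gamma_0\le2c^2e^{-\beta s}/(hs)$.

To bound $\Theta$, note that
$$|T_t-T_t^{(0)}|\le h^{-1/2}|\epsilon_0-\epsilon_0'|\,1\{W_t^\circ>v-y\}.$$
Here $W_t^\circ$ is $W_t$ with $\epsilon_0$ set to zero, and $y=\max(|\epsilon_0|,|\epsilon_0'|)/\sqrt h$. Since $W_t\ge W_t^\circ$ when $\epsilon_0\ge0$, we have $P(W_t^\circ>x)\le2\phi(x)$. By (20) and $s\le h/6$,
$$E|T_t-T_t^{(0)}|^p\le2h^{-p/2}e^{1-s}E\big[|\epsilon_0-\epsilon_0'|^pe^{(\epsilon_0^2+\epsilon_0'^2)/4}\big]\lesssim h^{-p/2}e^{-s}.$$
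Fewer than $3h$ lags contribute, so $\Theta\le1$ for small $c$.

A union bound over windows of length $2h$ shows that the sample is nonzero with probability at most $2\{n/(2h)+2\}e^{-s}\le1/2$.

On the event $\max_{-h<i\le0}G_i>v+s^{-1/2}$, all of $T_1,\ldots,T_h$ equal $s^{-1/2}$. By (20), this event has probability at least $e^{-s-5}/2$. Also $ET_t\le s^{-1/2}e^{-s}$. Therefore
$$\rho(\Sigma_n)\ge\frac1h\operatorname{var}\sum_{t=1}^hX_t\ge\frac{2A^2h}s\Big(\frac{e^{-s-5}}2-e^{-2s}\Big)\gtrsim\frac{e^{-\beta s}}s\asymp\frac{(l/n)^\beta}{\log(en/l)},$$
and the observation applies again.

For small $c$, all the processes constructed satisfy $|\gamma_k|\le\tau_n(l)/l$ for $1\le k\le l$. □

**PROOF OF COROLLARY 3.** The upper bound (1) is uniform over the class. For the lower bound, choose $l$ as in Corollary 1[i], with a constant small enough that $\tau_n(l)\le l^{1-d}$. The restricted class in Theorem 2 then satisfies $|\gamma_k|\le k^{-d}$ for all $k\ge1$, and $\tau_n(l)\asymp l^{1-d}$. □
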